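# Lower bounds and sharp local rates for dynamic string-averaging CQ-methods with percentage violation constraints under voxel refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the dynamic string-averaging CQ-method of Brooke, Censor and Gibali can enforce non-convex percentage violation (dose-volume) constraints on fine voxel grids. The hard constraints are assumed to have an interior point. Consider a run that starts at a point satisfying them but violating a dose-volume constraint, stays in a fixed ball, and keeps its excess violated volume below a grid-independent threshold. For Lipschitz dose kernels on boxes, and on more general connected structures, the excess volumes of the first $k$ iterations then have a sum of order at least $\log k$. Near a solution with smooth, strictly decreasing dose-volume histograms and a constraint qualification, we find the exact order. From such a starting point, every admissible choice of strings and weights takes $\Theta(1/\varepsilon)$ iterations to reach a small tolerance $\varepsilon$, down to the order of the mesh width. Dividing the step size by the excess volume reduces this to $O(\log(1/\varepsilon))$. Finally, in a continuum example with three smooth positive beamlets, the constraint qualification fails and the iterates accumulate on a whole circle of solutions.

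## 1 Introduction

### 1.1 Motivation

The question studied here comes from inverse radiation therapy treatment planning (RTTP). We describe its ingredients informally first.

**Percentage violation constraints (PVCs).** A PVC allows at most a fraction $\alpha$ of an anatomical structure to receive more than a dose $b$. It accompanies convex hard dose constraints, such as a cap $(1+\beta)b$ on every voxel. The dose vectors that satisfy a PVC form a non-convex set.

**The CQ approach.** Brooke, Censor and Gibali (2021) treat each PVC by a Landweber step and the hard constraints by relaxed projections. These steps are arranged in strings whose end-points are averaged. Their convergence theorem holds in Hilbert spaces and requires convexity, and they leave its extension to PVCs open. Their experiment measures progress by counting violated pixels.

**Voxel refinement.** That experiment uses 1,156 beamlets and a grid of 262,144 pixels. Since the grid only approximates a continuous body, a useful extension of the theory should have constants that survive its refinement.

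**A thin layer.** Suppose that the relevant quantile of the dose exceeds $b$ by $q$. The projection onto the PVC set alters only the voxels with dose between $b$ and $b+q$. For a smooth dose these typically form a layer of volume proportional to $q$. The Landweber step then has length of order $q^2$, although a distance of at least $q$ remains. We show that, apart from an explicitly described case, the hard constraint projections and the choice of strings cannot compensate for this.

### 1.2 Contribution

The following formulation covers voxel grids and their continuum limit together.

**Problem 1. Split feasibility with PVCs.** For each block $\ell\in\{1,\dots,p\}$ the following are given:

- a probability space $(S_\ell,\mu_\ell)$, which is either nonatomic or uniform on $m_\ell$ voxels;
- a measurable kernel $a_\ell:S_\ell\to\mathbb R^n$ with $\|a_\ell(s)\|\le1$;
- numbers $b_\ell\in\mathbb R$ and $\alpha_\ell\in(0,1)$, with $\alpha_\ell m_\ell$ an integer in the finite case;
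- a finite family $\mathcal C_\ell$ of closed convex subsets of $\mathbb R^n$, called *hard sets*.

Let $C$ be the intersection of all hard sets, and put
$$A_\ell x:=\langle a_\ell(\cdot),x\rangle,\qquad Q_\ell:=\{y\in L^2(\mu_\ell)\mid \mu_\ell\{y>b_\ell\}\le\alpha_\ell\}.$$
Find a point of $\Omega:=\{x\in C\mid A_\ell x\in Q_\ell\text{ for all }\ell\}$.

The bound on $a_\ell$ fixes the unit of dose. A lower PVC is obtained by changing signs, and a block without a PVC by taking $a_\ell=0$ and $b_\ell=1$. Throughout, $C$ has nonempty interior. We prove three results.

1. **Lower bounds** (Theorem 1). Let a run start in $C\setminus\Omega$, stay in a fixed ball, and keep its excess volume below a fixed threshold. Then each iteration reduces a quantity comparable to the dose excess by at most a fraction proportional to the excess volume. For Lipschitz kernels on connected structures with a volume density bound, the first $k$ excess volumes add up to at least $c\log(1+c'k)$. No constraint qualification is imposed on the PVCs.

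2. **The exact local order, and a remedy** (Theorem 2). Near a regular solution (Definition 2), and from starting points in $C\setminus\Omega$, the method takes $\Theta(1/\varepsilon)$ iterations for small tolerances $\varepsilon$ above the order of the discretization error. A rescaled step needs only $O(\log(1/\varepsilon))$. The neighbourhood and the constants do not depend on the grid. In the continuum both versions converge locally to a solution.

3. **A counterexample** (Theorem 3). Without the constraint qualification, the continuum iteration can diverge from points arbitrarily close to $\Omega$, although it is bounded and all its cluster points are solutions.

### 1.3 Structure of the paper

Section 2 reviews related work. Section 3 collects the tools and Section 4 states the method. The three results are proved in Sections 5, 6 and 7. Section 8 relates the hypotheses to the grids used in RTTP.

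## 2 A brief review of earlier results

The split feasibility problem is due to Censor and Elfving (1994), and the CQ-algorithm to Byrne (2002). Penfold et al. (2017) applied that algorithm to dose-volume constraints. Brooke et al. (2021) added several operators and dynamic strings, and derived convergence in the convex case from Reich and Zalas (2016).

For non-convex sets, Hesse et al. (2014) prove local linear convergence of alternating projections for sparse affine feasibility. Chen et al. (2020) obtain convergence and local rates for CQ-type methods from the Kurdyka–Łojasiewicz property. Gibali et al. (2020, Proposition 5) show that a bounded CQ sequence with a fixed step below $1/\|A\|^2$ converges when both sets are semi-algebraic. These results concern a fixed finite-dimensional problem. We know of no earlier bounds for PVCs that are uniform under refinement.

The squared distance to $Q_\ell$ is the conventional dose-volume penalty of treatment planning. Its weak control of the dose quantile is known in that literature; see Engberg et al. (2017) and Zhang et al. (2020). Our results turn this weakness into matching iteration bounds. Differentiability of dose-volume histograms is discussed by Hoveijn (2008).

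Three of our ingredients are borrowed.

- The use of an interior ball to control projection steps is classical; see Gubin et al. (1967).
- Averaging over the violated constraints only, as the rescaled step does, goes back to Censor and Elfving (1982) for linear inequalities.
- Section 7 uses a "Mexican hat" function. See Absil et al. (2005), Besançon and Le (2026) for discrete gradient methods, and Bauschke and Noll (2013) for spirals in alternating projections. What is new there is its realization by one PVC and a linear dose operator.

## 3 Preliminaries

Balls $B(z,\tau)$ are closed. Fix $B(z^0,\rho)\subseteq C$ with $\rho>0$, fix a radius $D\ge\rho$, and put
$$X:=B(z^0,D),\qquad K:=2D/\rho\ge2 .$$

**Definition 1.** Let $r_\ell(x,s):=\langle a_\ell(s),x\rangle-b_\ell$.

(i) The *dose-volume histogram* (DVH) is $F_\ell(x,t):=\mu_\ell\{r_\ell(x,\cdot)>t\}$.

(ii) The *dose excess* is $q_\ell(x):=\min\{t\mid F_\ell(x,t)\le\alpha_\ell\}$, and $e(x):=\max_\ell q_\ell(x)_+$.

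(iii) The *excess volume* is $v_\ell(x):=(F_\ell(x,0)-\alpha_\ell)_+$.

(iv) The *infeasibility* is $f(x):=\max\{e(x),\operatorname{dist}(x,C)\}$.

The functions $q_\ell$, $e$ and $f$ are 1-Lipschitz, and $\Omega=\{f=0\}$. Also, $q_\ell(x)>0$ if and only if $v_\ell(x)>0$. We omit $\ell$ and $x$ when they are clear.

**Lemma 1.** If $q(x)>0$, the nearest points of $Q$ to $Ax$ are the functions $Ax-r\mathbf 1_E$, where
$$\{0<r<q\}\subseteq E\subseteq\{0<r\le q\},\qquad \mu(E)=v .$$
For any such choice, $u(x):=A^\star(Id-P_Q)Ax$ satisfies
$$u(x)=\int_E r\,a\,d\mu,\qquad \|u(x)\|\le v(x)\,q(x).\tag{1}$$
If $q(x)\le0$ then $u(x)=0$.

**Proof.** We have $\mu\{r>q\}\le\alpha\le\mu\{r\ge q\}$, so such sets $E$ exist. Every $y\in Q$ satisfies $y\le b$ on a set $E'\subseteq\{r>0\}$ of measure at least $v$. Hence $\|Ax-y\|^2\ge\int_{E'}r^2d\mu$. The integral is smallest exactly when $E'$ has measure $v$ and carries the smallest positive values of $r$. This gives the nearest points, and (1) follows. ∎

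Next we show that, on a connected structure, a dose excess forces an excess volume.

**Lemma 2.** Let $S\subseteq\mathbb R^d$, let $a$ be Lipschitz, and suppose that $\mu(S\cap B(s,t))\ge c_0t^d$ for all $s\in S$ and $0<t\le1$, where $c_0>0$. Assume one of the following:

- $S$ is connected;
- $S$ consists of $m$ voxels, any two of which are joined by a chain in $S$ with steps at most $h$, and $c_0h^d\le1/m$.

Then
$$v(x)\ge c_1\,q(x)_+^d\quad\text{for all }x\in X,\tag{2}$$
where $c_1>0$ depends only on $c_0,d,\alpha,b,X$ and the Lipschitz constant of $a$.

**Proof.** Let $M_0$ bound both $|r|$ and the Lipschitz constant of $r(x,\cdot)$ for $x\in X$. Let $q>0$, and note that $q\le M_0$.

If $r>0$ on all of $S$, then $v=1-\alpha\ge(1-\alpha)(q/M_0)^d$. If $S$ is finite and $M_0h>q/2$, then $v\ge1/m\ge c_0(q/(2M_0))^d$.

In the remaining cases $r$ takes a value $\le0$ and a value $\ge q$. Connectedness, or a chain, gives $s\in S$ with $|r(x,s)-q/2|\le q/4$. The set $S\cap B(s,q/(5M_0))$ lies in $\{0<r<q\}$, whose measure is at most $v$. Thus $v\ge c_0(q/(5M_0))^d$. ∎

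A *hard step* is a map $x\mapsto x^+=x+\lambda(P_Hx-x)$, where $H$ is a hard set and $0<\lambda\le2$. The number of hard steps in a string grows with the grid. To bound their total length independently of their number, we use the potential
$$\varphi(x):=\inf\left\{\frac{\|x-z\|^2}{2\tau}\;\middle|\;\tau>0,\ B(z,\tau)\subseteq C\right\}.$$

**Lemma 3.** (i) If $\tau\ge0$ and $B(z,\tau)\subseteq C$, every hard step satisfies
$$\|x^+-z\|^2\le\|x-z\|^2-2\tau\|x^+-x\|.\tag{3}$$
Consequently, $\varphi(x^+)\le\varphi(x)-\|x^+-x\|$.

(ii) The function $\varphi$ is convex and nonnegative, and it vanishes on $C$. On $X$ it is $K$-Lipschitz and satisfies $\varphi\le K\operatorname{dist}(\cdot,C)$.

**Proof.** (i) We may assume that $d_H:=\operatorname{dist}(x,H)>0$. Let $\mathbf n:=(x-P_Hx)/d_H$. Since $z+\tau\mathbf n\in H$, we have $\langle\mathbf n,x-z\rangle\ge d_H+\tau$. Therefore
$$\|x^+-z\|^2\le\|x-z\|^2-2\tau\lambda d_H-\lambda(2-\lambda)d_H^2,$$
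which gives (3). Divide by $2\tau$ and take the infimum to obtain the second claim.

(ii) The admissible pairs $(z,\tau)$ form a convex set, and $\|x-z\|^2/(2\tau)$ is jointly convex. So $\varphi$ is finite and convex, hence continuous. It vanishes on the interior of $C$, and therefore on $C$.

On $B(z^0,2D)$ we have $0\le\varphi\le2D^2/\rho$. For distinct $x,y\in X$ put $y':=y+D(y-x)/\|y-x\|$. By convexity,
$$\frac{\varphi(y)-\varphi(x)}{\|y-x\|}\le\frac{\varphi(y')-\varphi(y)}{D}\le K .$$
The last claim follows because $P_C$ maps $X$ into $X$. ∎

## 4 The method and its step sizes

Fix $\Delta,\lambda_0\in(0,1]$, an integer $J\ge1$, and numbers $0<\gamma_0\le1\le\gamma_1$. A *Landweber step* for block $\ell$ is $x\mapsto x-\gamma u_\ell(x)$. It is the identity when $v_\ell(x)=0$. We consider two rules:
$$\textit{standard steps: }\ \gamma\in[\gamma_0,\gamma_1],\qquad\qquad\textit{rescaled steps: }\ \gamma\,v_\ell(x)\in[\gamma_0,1].$$

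Brooke et al. (2021) take $\gamma=c/\|A_\ell\|^2$ with $0<c<2$. The resulting operator is unchanged when counting measure is normalized to $\mu_\ell$. After this normalization, $\|A_\ell\|$ has a positive limit under refinement for any nonzero continuous kernel. Their steps are therefore standard when $c$ is bounded away from zero.

As in their Algorithm 2, the block operator $R_\ell$ consists of one Landweber step followed by one hard step for each member of $\mathcal C_\ell$, in any order. We take $\lambda\in[\lambda_0,2]$.

**Algorithm 1. The dynamic string-averaging CQ-method for Problem 1.**

**Initialization:** Choose $x^0\in\mathbb R^n$.

**Iterative step:** Choose a finite set $\Theta_k$ of strings $I=(\ell_1,\dots,\ell_j)$, $1\le j\le J$, such that every block occurs in some string. Choose weights $w_k(I)\ge\Delta$ with sum one, and set
$$x^{k+1}=\sum_{I\in\Theta_k}w_k(I)\,R_{\ell_j}\cdots R_{\ell_1}(x^k).$$

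All choices, including $\gamma$, $\lambda$ and the set $E$ of Lemma 1, may change at every step. They may be made with full knowledge of the problem.

The *points of iteration $k$* are $x^k$, $x^{k+1}$ and all intermediate points of its strings. Let $L(I)$ be the sum of the lengths of all steps along $I$, and put $L_k:=\sum_Iw_k(I)L(I)$. Then $\|x^{k+1}-x^k\|\le L_k$.

**Lemma 4.** Let $\kappa:=2\Delta\lambda_0/K^2\le1/2$. If $x^k\in X$, then
$$L_k\ge\kappa K\operatorname{dist}(x^k,C)\ge\kappa\,\varphi(x^k).$$

**Proof.** Write $x=x^k$, and let $d_*$ be the largest distance from $x$ to a hard set. We may assume $d_*>0$. For every hard set $H$, the point $(\rho x+d_*z^0)/(\rho+d_*)$ is a convex combination of $P_Hx$ and $z^0+\rho(x-P_Hx)/d_*\in C$. So it belongs to $C$, and $\operatorname{dist}(x,C)\le Kd_*/2$.

Some string $I$ visits a farthest hard set. If it has travelled a length $l$ before that step, then $L(I)\ge l+\lambda_0(d_*-l)\ge\lambda_0d_*$. Hence $L_k\ge\Delta\lambda_0d_*$, which proves the first inequality. The second is Lemma 3(ii). ∎

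## 5 Lower bounds

In this section the steps are standard, although the bound $\gamma\ge\gamma_0$ is never used. Let $\nu_k$ be the largest excess volume $v_\ell(x)$ met by a Landweber step of iteration $k$. Put
$$\Lambda:=6(K+1)J\gamma_1,\qquad \nu_*:=\frac{\kappa}{2\Lambda}.$$
These constants do not involve the number of voxels or of hard sets. Call iteration $k$ *tame* if all its points lie in $X$ and $\nu_k\le\nu_*$. Write
$$e_k:=e(x^k),\qquad\varphi_k:=\varphi(x^k),\qquad\psi_k:=e_k-\varphi_k .$$
Thus $\psi_k$ is the dose excess minus a bound on what hard steps alone could still remove.

**Lemma 5.** Let iteration $k$ be tame, and put $\eta_k:=\Lambda\nu_k(e_k+\varphi_k)/3$. Then, for all $I\in\Theta_k$,
$$L(I)\le\varphi_k+\eta_k,\qquad\varphi_{k+1}\le(1-\kappa)\varphi_k+\eta_k,\qquad\psi_{k+1}\ge\psi_k-\eta_k.\tag{4}$$

**Proof.** Let $y_I$ be the end-point of $I$, and let $W(I)$ be the total length of its Landweber steps. By Lemma 3,
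$$0\le\varphi(y_I)\le\varphi_k-L(I)+(K+1)W(I).\tag{5}$$
Along $I$ we have $e\le e_k+L(I)$. Hence (1) and (5) give
$$(K+1)W(I)\le\frac{\Lambda\nu_k}{6}\bigl(e_k+L(I)\bigr)\le\frac{\Lambda\nu_k}{6}\bigl(e_k+\varphi_k+(K+1)W(I)\bigr).$$
Since $\Lambda\nu_k\le1/4$, it follows that $(K+1)W(I)\le\eta_k$. Now (5) gives the first inequality in (4).

Averaging (5) and using the convexity of $\varphi$, we obtain $\varphi_{k+1}\le\varphi_k-L_k+\eta_k$. With Lemma 4 this gives the second inequality. With $e_{k+1}\ge e_k-L_k$ it gives the third. ∎

**Theorem 1.** Let Algorithm 1 use standard steps. Assume that $e_0>0$ and $2\varphi_0\le e_0$, as is the case for every $x^0\in C\setminus\Omega$. Assume that iterations $0,\dots,k-1$ are tame.

(i) We have
$$e_k\ge\frac{e_0}{2}\prod_{j<k}(1-\Lambda\nu_j)>0 .$$

(ii) If every block satisfies (2), then
$$\sum_{j<k}\nu_j\ge\frac1{2\Lambda d}\log\Bigl(1+2\Lambda d\,c_1(e_0/4)^d\,k\Bigr).$$

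(iii) If $v_\ell\le M(q_\ell)_++\delta$ for all $\ell$ at all points of these iterations, with $M,\delta\ge0$, then
$$e_k\ge\frac{\exp(-2\Lambda\delta k)}{2/e_0+8\Lambda Mk}.$$

**Proof.** (i) We show by induction that $\varphi_j\le\psi_j$. For $j=0$ this is the assumption. If it holds for some $j<k$, then $e_j+\varphi_j\le3\psi_j$, so $\eta_j\le\Lambda\nu_j\psi_j$. Since $2\Lambda\nu_j\le\kappa$, (4) gives
$$\varphi_{j+1}\le(1-\kappa+\Lambda\nu_j)\psi_j\le(1-\Lambda\nu_j)\psi_j\le\psi_{j+1}.\tag{6}$$
This completes the induction. The claim follows from (6), $\psi_0\ge e_0/2$ and $e_k\ge\psi_k$.

(ii) Let $\Sigma_j:=\sum_{i<j}\nu_i$. By (6), $\psi_j\ge(e_0/2)\exp(-2\Lambda\Sigma_j)$. Choose $\ell$ with $q_\ell(x^j)=e_j$. Some string $I$ performs a Landweber step for $\ell$, at a point $x$ where
$$q_\ell(x)\ge e_j-L(I)\ge\psi_j-\eta_j\ge\psi_j/2 .$$
By (2), $\nu_j\ge c_1(e_0/4)^d\exp(-2\Lambda d\,\Sigma_j)$. Consequently,
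$$\exp(2\Lambda d\,\Sigma_{j+1})-\exp(2\Lambda d\,\Sigma_j)\ge2\Lambda d\,\nu_j\exp(2\Lambda d\,\Sigma_j)\ge2\Lambda d\,c_1(e_0/4)^d .$$
Sum over $j<k$.

(iii) At all points of iteration $j$ we have $e\le e_j+\varphi_j+\eta_j\le4\psi_j$. So $\nu_j\le4M\psi_j+\delta$, and (6) yields
$$\frac1{\psi_{j+1}}\le\frac{1+2\Lambda\nu_j}{\psi_j}\le\frac{1+2\Lambda\delta}{\psi_j}+8\Lambda M .$$
Thus $1/\psi_k\le\exp(2\Lambda\delta k)(2/e_0+8\Lambda Mk)$. ∎

Some condition on $x^0$ is necessary, because hard steps may happen to land in $\Omega$. For arbitrary starting points we have the following alternative.

**Corollary 1.** Let a sequence generated with standard steps converge to $x^\infty\in\Omega\cap\operatorname{int}X$, and assume that
$$\nu_\infty:=\max_\ell\mu_\ell\{r_\ell(x^\infty,\cdot)=0\}<\nu_* .$$
Then one of the following holds.

(a) For all large $k$ we have $e(x^k)\le2K\operatorname{dist}(x^k,C)$, and $\|x^k-x^\infty\|=O((1-\kappa/2)^k)$.

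(b) Theorem 1 applies to a whole tail of the sequence, and $\liminf_k e_k^{1/k}\ge1-\Lambda\nu_\infty$.

**Proof.** A hard step does not increase the distance to $x^\infty$. By (1), a Landweber step multiplies it by at most $1+\gamma_1$. Hence all points of iteration $k$ tend to $x^\infty$. From $F_\ell(x,0)\le F_\ell(x^\infty,-\|x-x^\infty\|)$ we get $\limsup\nu_k\le\nu_\infty$. So all iterations from some index $k_0$ on are tame.

If $e_k>2\varphi_k$ for some $k\ge k_0$, Theorem 1 gives (b). Otherwise $e_k\le2\varphi_k$, and so $\eta_k\le\kappa\varphi_k/2$, for all $k\ge k_0$. Then (4) gives $\varphi_{k+1}\le(1-\kappa/2)\varphi_k$ and $L_k\le2\varphi_k$. Together with Lemma 3(ii), this is (a). ∎

**Remark 1.** (i) In case (a) the violation of the PVCs is eventually dominated by that of the hard constraints. In case (b), suppose that each structure has at least $m$ voxels, of which at most $N$ receive exactly the prescribed dose in the limit. Then no linear convergence factor can be smaller than $1-\Lambda N/m$.

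(ii) Theorem 1 concerns the final phase of a run on a fine grid. It says nothing about iterations whose excess volume is above $\nu_*$.

## 6 Convergence near a regular solution

### 6.1 Regular solutions and discretizations

Fix a nonatomic instance of Problem 1, the *reference problem*, and mark its data by bars.

**Definition 2.** A solution $x^*$ of the reference problem is *regular* if the following hold.

(R1) Every block is either *slack* or *active*. Slack means that $\bar F_\ell(x^*,t)<\bar\alpha_\ell$ for some $t<0$. Active means that $\bar F_\ell(x^*,0)=\bar\alpha_\ell$, that $\bar F_\ell$ is $C^1$ near $(x^*,0)$, and that $\sigma_\ell:=-\partial_t\bar F_\ell(x^*,0)>0$.

(R2) Put $g_\ell:=\nabla_x\bar F_\ell(x^*,0)/\sigma_\ell$. There is $z^0\in\operatorname{int}\bar C$ such that $\langle g_\ell,z^0-x^*\rangle<0$ for all active $\ell$.

Condition (R2) is the usual Mangasarian–Fromovitz type qualification. Choose $\rho>0$ so that
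$$B(z^0,\rho)\subseteq\bar C,\qquad\langle g_\ell,z^0-x^*\rangle\le-6\rho\quad\text{for all active }\ell,\tag{7}$$
and take $D:=\|x^*-z^0\|+\rho$. Fix a small neighbourhood $\mathcal N$ of $(x^*,0)$.

**Definition 3.** An instance of Problem 1 with $S_\ell\subseteq\bar S_\ell$, the same $a_\ell$ and $b_\ell$, and $C\supseteq\bar C$ is a *$\delta$-discretization* if the following hold for all $(x,t)\in\mathcal N$. Slack blocks satisfy $q_\ell(x)\le0$. Active blocks satisfy
$$|\alpha_\ell-\bar\alpha_\ell|\le\delta,\qquad|F_\ell(x,t)-\bar F_\ell(x,t)|\le\delta,\qquad\Bigl\|\int_{\{r_\ell(x,\cdot)>t\}}a_\ell\,d(\mu_\ell-\bar\mu_\ell)\Bigr\|\le\delta .$$

The reference problem is a $0$-discretization of itself. Section 8 gives conditions under which a grid of width $h$ has $\delta=O(h)$. Constants in this section may depend on the reference problem, $x^*$, $z^0$, $\rho$, $\mathcal N$ and the parameters fixed in Section 4. They do not depend on the discretization.

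**Lemma 6.** There is a constant $c_2$ with the following property. For every $\eta\in(0,1)$ there are a ball $N\subseteq X$ about $x^*$ and $\delta_1>0$ such that, for every $\delta$-discretization with $\delta\le\delta_1$, every active block and all $x,y\in N$,
$$|q(x^*)|\le c_2\delta,\qquad|q(x)-q(y)-\langle g,x-y\rangle|\le\eta\|x-y\|+c_2\delta.\tag{8}$$
Moreover, if $q=q(x)>0$, then
$$|v(x)-\sigma q|\le\eta q+c_2\delta,\qquad\|u(x)-\tfrac12\sigma q^2g\|\le\eta q^2+c_2\delta q.\tag{9}$$

**Proof.** By the implicit function theorem, $\bar q$ is $C^1$ near $x^*$, with $\bar q(x^*)=0$ and $\nabla\bar q(x^*)=g$. Near $(x^*,0)$ we have $\partial_t\bar F\le-\sigma/2$. Evaluating $F(x,\cdot)$ at $\bar q(x)\pm5\delta/\sigma$ therefore shows that $|q-\bar q|\le5\delta/\sigma$. This proves (8). The first estimate in (9) follows because $v(x)$ differs from $\bar F(x,0)-\bar F(x,\bar q(x))$ by at most $2\delta$.

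For a smooth function $\chi$ supported near $0$, Fubini's theorem gives
$$\int\!\!\int_{-\infty}^{r(x,s)}\chi(t)\,dt\,d\bar\mu(s)=\int\chi(t)\bar F(x,t)\,dt .$$
Differentiating in $x$ gives $\int\chi(r)\,a\,d\bar\mu=\int\chi(t)\nabla_x\bar F(x,t)\,dt$. Thus, near $0$, the image of the vector measure $a\bar\mu$ under $r(x,\cdot)$ has density $\nabla_x\bar F(x,\cdot)$.

For $0<t<q$, the set $E\cap\{r>t\}$ differs from $\{t<r\le q\}$ by a subset of $\{r=q\}$. That subset has $\mu$-measure at most $2\delta$, because $\bar F$ is continuous. Hence
$$\Bigl\|\int_{E\cap\{r>t\}}a\,d\mu-\int_t^q\nabla_x\bar F(x,t')\,dt'\Bigr\|\le4\delta .$$
Integrating over $t\in(0,q)$ gives $\|u(x)-\int_0^qt\,\nabla_x\bar F(x,t)\,dt\|\le4\delta q$. For small $N$ and $\delta_1$ we have $\|\nabla_x\bar F(x,t)-\sigma g\|\le\eta$ on the range of integration. This completes (9). ∎

Note that $6\rho/D\le\|g_\ell\|\le1$, by (7) and because $\bar q_\ell$ is 1-Lipschitz.

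### 6.2 The number of iterations

Let $\omega:=0$ for standard steps and $\omega:=1$ for rescaled steps. Although $\Omega$ need not be convex, at each scale of infeasibility we find one point that the iterates approach monotonically.

**Lemma 7.** There are a neighbourhood $N_1$ of $x^*$ and constants $\tau_*,c_3>0$ with the following property. Suppose that $x^k\in N_1$, $0<\tau\le\tau_*$, $f(x^k)\le\tau$ and $c_3\delta\le\tau$. Then $f(x^{k'})\le\tau/2$ for some $k'$ with
$$k\le k'\le k+c_3\tau^{\omega-1},$$
and all points of iterations $k,\dots,k'-1$ lie in $B(x^k,c_3\tau)$.

**Proof.** We use Lemma 6 with a small $\eta$, to be fixed at the end. The constants implied by $O(\cdot)$, and the positive constants denoted by $c$, do not depend on $\eta$.

*Step 1: a comparison point.* Take $\tau_*\le\min\{1,\rho\}$ and $N_1\subseteq B(x^*,\rho)$. Put
$$y:=x^k,\qquad y':=P_Cy,\qquad z:=y'+\frac\tau\rho(z^0-y'),\qquad Y:=B(z,2K\tau).$$
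Then $B(z,\tau)\subseteq C$ and $\|y-z\|\le K\tau$, so $Y\subseteq B(y,3K\tau)$. Given $\eta$, take $N_1$ and $\tau_*$ so small that $Y\subseteq N$. Take $c_3\ge3K$ so large that $\delta\le\delta_1$ and $c_2\delta\le\eta^2\tau$. Slack blocks make no Landweber move in $Y$.

Consider an active block. Since $\|y'-x^*\|\le\rho$, (7) gives $\langle g,z-y\rangle\le\tau-5\tau=-4\tau$. For $x\in Y$ and small $\eta$, (8) gives $\langle g,x-y\rangle\ge q(x)-2\tau$. Hence
$$\langle g,x-z\rangle\ge q(x)+2\tau,\qquad q(x)\le4K\tau\qquad(x\in Y).\tag{10}$$

*Step 2: one Landweber step from $x\in Y$.* Suppose first that $q=q(x)\ge\eta\tau$. Then $c_2\delta\le\eta q$, and (9) shows that $v=\sigma q(1+O(\eta))$ and
$$x^+=x-\theta(g+\xi),\qquad\theta:=\tfrac12\gamma\sigma q^2,\qquad\|\xi\|=O(\eta).$$
For small $\eta$ and $\tau_*$, both step rules give $cq^{2-\omega}\le\theta\le q$. We may also assume that $\|g+\xi\|^2\le2$, $\|\xi\|\le\|g\|/2$ and $2K\|\xi\|\le1/2$. So the step has length at least $cq^{2-\omega}$. By (10),
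$$\|x^+-z\|^2\le\|x-z\|^2-2\theta\bigl(q+\tfrac32\tau\bigr)+2\theta^2\le\|x-z\|^2-3\theta\tau .$$
Since $\|x^+-x\|\le\sqrt2\,\theta$, this step satisfies (3).

Suppose now that $q<\eta\tau$. By (1) and (9), the step has length $O(\eta\tau^{2-\omega})$. It therefore satisfies (3) with an additional term $O(\eta\tau^{3-\omega})$ on the right.

*Step 3: one iteration.* Let $\|x^j-z\|\le K\tau$. Hard steps satisfy (3), a string has at most $J$ Landweber steps, and $\tau^{3-\omega}\le\tau^2$. For small $\eta$, induction along each string therefore keeps all points of iteration $j$ in $Y$. Summing along the strings and averaging, we get
$$\|x^{j+1}-z\|^2\le\|x^j-z\|^2-2\tau L_j+O(\eta\tau^{3-\omega}).\tag{11}$$

We claim that $f(x^j)>\tau/2$ implies $L_j\ge c\tau^{2-\omega}$. If $\operatorname{dist}(x^j,C)>\tau/2$, this follows from Lemma 4. Otherwise $q_\ell(x^j)>\tau/2$ for some $\ell$. A string containing $\ell$ either travels at least $\tau/4$ before its Landweber step for $\ell$, or performs that step with $q_\ell\ge\tau/4\ge\eta\tau$. In both cases its length is at least $c\tau^{2-\omega}$. Its weight is at least $\Delta$, which proves the claim.

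Now fix $\eta$ so small that the last term of (11) is at most $c\tau^{3-\omega}$, with the constant $c$ of the claim. As long as $f(x^j)>\tau/2$, the quantity $\|x^j-z\|^2$ decreases by at least $c\tau^{3-\omega}$ per iteration. It starts at no more than $K^2\tau^2$, so this lasts at most $K^2\tau^{\omega-1}/c$ iterations. Enlarge $c_3$ accordingly. ∎

Let $T(\varepsilon):=\min\{k\mid f(x^k)\le\varepsilon\}$.

**Theorem 2.** Let $x^*$ be a regular solution. There are a neighbourhood $N_0$ of $x^*$ and constants $\delta_0,c_4,c_5>0$ such that the following holds for every $\delta$-discretization with $\delta\le\delta_0$, every run of Algorithm 1 from $x^0\in N_0$, and every $\varepsilon>0$ with $c_5\delta\le\varepsilon<f(x^0)$.

(i) With standard steps, $T(\varepsilon)\le c_5/\varepsilon$. If moreover $x^0\in C$ and $\varepsilon\le f(x^0)/8$, then
$$\frac{c_4}{\varepsilon}\le T(\varepsilon)\le\frac{c_5}{\varepsilon}.$$

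(ii) With rescaled steps, $T(\varepsilon)\le c_5\log_2(2f(x^0)/\varepsilon)$.

(iii) If $\delta=0$, the sequence converges to some $x^\infty\in\Omega$. The convergence is R-linear with rescaled steps, and $\|x^k-x^\infty\|=O(1/k)$ with standard steps. With standard steps and $x^0\in C\setminus\Omega$, each of
$$\|x^k-x^\infty\|,\qquad e(x^k),\qquad\max_\ell v_\ell(x^k)$$
is of exact order $1/k$.

**Proof.** Put $\tau_i:=2^{-i}f(x^0)$. By (8), $\tau_0\le\|x^0-x^*\|+c_2\delta$. Choose $N_0$ and $\delta_0$ so that $\tau_0\le\tau_*$ and $B(x^0,2c_3\tau_0)\subseteq N_1\cap N$. Take $c_5\ge2c_3$.

Apply Lemma 7 successively with $\tau=\tau_0,\tau_1,\dots$, as long as $\tau_i>\varepsilon$. All points remain in $B(x^0,2c_3\tau_0)$, so each application is legitimate. We obtain indices $0=k_0\le k_1\le\cdots$ with
$$f(x^{k_i})\le\tau_i,\qquad k_{i+1}-k_i\le c_3\tau_i^{\omega-1}.$$
Summing gives $T(\varepsilon)\le2c_3/\varepsilon$ when $\omega=0$, and (ii) when $\omega=1$.

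For the lower bound let $x^0\in C$, so that $e_0=\tau_0$. At all points considered, (9) gives $v_\ell\le M(q_\ell)_++c_2\delta$, where $M:=1+\max\sigma_\ell$ over the active blocks. At these points also $e\le(1+2c_3)\tau_0$. After shrinking $N_0$ and $\delta_0$, all these iterations are tame.

Let $T=T(\varepsilon)$. Since $\delta T\le2c_3/c_5$, we can enlarge $c_5$ so that $\exp(-2\Lambda c_2\delta T)\ge1/2$. Theorem 1(iii) now gives
$$\frac2{e_0}+8\Lambda MT\ge\frac1{2\varepsilon}.$$
For $\varepsilon\le e_0/8$ this yields $T\ge1/(32\Lambda M\varepsilon)$, which proves (i).

If $\delta=0$, the indices $k_i$ are defined for all $i$. If they are bounded, some iterate lies in $\Omega$ and the sequence is constant from there on. In either case $x^k\in B(x^{k_i},2c_3\tau_i)$ for all $k\ge k_i$. Hence the sequence converges to a point $x^\infty$ with $f(x^\infty)=0$, and $\|x^k-x^\infty\|\le4c_3\tau_i$ for $k\ge k_i$.

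We have $k_i\le c_3/\tau_i$ for standard steps and $k_i\le c_3i$ for rescaled steps. This gives the upper rates. Finally, let the steps be standard and $x^0\in C\setminus\Omega$. By Theorem 1(iii),
$$\|x^k-x^\infty\|\ge e_k\ge(2/e_0+8\Lambda Mk)^{-1}.$$
By (9) with small $\eta$, $\max_\ell v_\ell(x^k)$ is comparable to $e_k$. This proves (iii). ∎

**Remark 2.** (i) The rescaled step with $\gamma=1/v_\ell(x)$ subtracts from $x$ the mean of $r_\ell a_\ell$ over the voxels that the projection alters. It costs no more than the standard step.

(ii) In the simplest case the constant is explicit. Take $\delta=0$, $p=J=1$, $x^*\in\operatorname{int}C$, a fixed standard $\gamma$, and $x^0\notin\Omega$ close to $x^*$. The hard steps are then idle and $x^\infty$ is regular. Lemma 6 at $x^\infty$ gives $1/q(x^{k+1})-1/q(x^k)\to\gamma\sigma\|g\|^2/2$, with $\sigma$ and $g$ evaluated at $x^\infty$. Therefore
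$$k\,v(x^k)\to\frac{2}{\gamma\|g\|^2}.$$

## 7 An example without convergence

Condition (R2) cannot be removed from Theorem 2(iii), even if one asks only for convergence.

**Theorem 3.** There is an instance of Problem 1 with $n=3$, $p=1$ and $\alpha=1/2$ that has the following properties.

(i) The structure is a planar annulus with normalized area, and the three components of $a$ are positive and $C^\infty$. The hard sets are a half-space, the nonnegative orthant and a maximum-dose constraint.

(ii) The set $\Omega$ has nonempty interior. It contains a circle $Z$ at all points of which (R1) holds.

(iii) Use standard steps and $\lambda=1$, with any $\gamma_0,\gamma_1,J,\Delta$. Arbitrarily close to each point of $Z$ there is $x^0\in C$ from which every run of Algorithm 1 is bounded and has $Z$ as its set of cluster points.

**Proof.** *Step 1: a spiral function.* For $y\in\mathbb R^2$ with $1<\|y\|\le3/2$, let $\vartheta$ be the polar angle and put
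$$\varrho:=\frac1{\|y\|-1},\qquad G(y):=\varrho+2\cos(\varrho-\vartheta),\qquad\Phi(y):=\exp(-G(y)).$$
Put $\Phi:=0$ on the unit circle and $\Phi(y):=-\exp(-1/(1-\|y\|^2))$ inside it. All derivatives tend to zero at the circle. So $\Phi$ is smooth, and we extend it to a function in $C_c^\infty(\mathbb R^2)$.

Let $d\theta$ be the uniform probability measure on the unit circle $\mathbb S^1$. Fourier inversion in polar coordinates gives
$$\Phi(y)=\int_{\mathbb S^1}\Psi(\theta,\langle\theta,y\rangle)\,d\theta,\qquad\Psi(\theta,\tau):=\frac1{2\pi}\operatorname{Re}\int_0^\infty\widehat\Phi(\nu\theta)\exp(i\nu\tau)\,\nu\,d\nu .$$
The function $\Psi$ is smooth. Multiply it by a cutoff in $\tau$ that equals one on $[-3,3]$ and vanishes near $\pm4$. Define
$$\Phi(y,t):=\int_{\mathbb S^1}\Psi(\theta,\langle\theta,y\rangle-t)\,d\theta .$$
Then $\Phi(y,0)=\Phi(y)$ for $\|y\|\le2$.

*Step 2: the instance.* For a small $\eta>0$, give $S:=\mathbb S^1\times[-4,4]$ the probability measure
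$$d\mu=\tfrac18(1+\eta\,\partial_\tau\Psi)\,d\theta\,d\tau .$$
The diffeomorphism $(\theta,\tau)\mapsto\theta\sqrt{5+\tau+\eta\Psi(\theta,\tau)}$ identifies $(S,\mu)$ with the annulus $1\le\|s\|\le3$ with normalized area.

Use orthonormal coordinates $x=(y,\zeta)\in\mathbb R^2\times\mathbb R$ with the $\zeta$-axis along $(1,1,1)$. A vector with $\zeta>\sqrt2\|y\|$ has positive entries in the original coordinates. Put
$$a(\theta,\tau):=\Bigl(\theta,\frac{12-\tau}{4}\Bigr),\qquad b:=12 .$$
Then $a$ has positive entries. Dividing $a$ and $b$ by five would give $\|a\|\le1$ and would only rescale $\gamma$, so we omit this normalization.

The hard sets are $\{\zeta\ge4\}$, the orthant, and $\{x\mid Ax\le20\text{ on }S\}$. The last two contain the set $\{\|y\|\le2,\ 3\le\zeta\le4\}$ in their interiors. This proves (i).

On the plane $\zeta=4$ we have $r=\langle\theta,y\rangle-\tau$. For $\|y\|\le2$ and $|t|\le1$, integration in $\tau$ gives
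$$F((y,4),t)=\tfrac12+\tfrac18\bigl(\eta\Phi(y,t)-t\bigr).$$
For small $\eta$ we thus have $\partial_tF<0$, and the dose excess solves $q=\eta\Phi(y,q)$. It follows that $|q-\eta\Phi(y)|\le|q|/2$. So $q$ has the sign of $\Phi(y)$, and
$$\tfrac23\eta|\Phi(y)|\le|q|\le2\eta|\Phi(y)|.\tag{12}$$

Hence $Z:=\{\|y\|=1,\ \zeta=4\}$ lies in $\Omega$, and $(0,\zeta)\in\operatorname{int}\Omega$ for $\zeta$ slightly above $4$. The inequality $r>t$ reads $\tau<12+4(\langle\theta,y\rangle-12-t)/\zeta$, so $F$ is smooth near $Z\times\{0\}$. This proves (ii).

*Step 3: the iteration.* Let $x=(y,4)$ with $\|y\|>1$ and $\varrho$ large. Since $\int\theta\,d\theta=0$, the $y$-component of $u(x)$ in (1) equals
$$\frac\eta8\int_0^qt\,\nabla_y\Phi(y,t)\,dt=\frac{\eta q^2}{16}\bigl(\nabla\Phi(y)+O(q)\bigr),$$
with an implied constant independent of $\eta$. Now use $\nabla\Phi=-\Phi\nabla G$ and (12). After fixing $\eta$ small enough, this vector equals
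$$-\frac{\eta q^2\Phi(y)}{16}\bigl(\nabla G(y)+\xi\bigr),\qquad\|\xi\|\le\frac1{20}.$$
The factor $q^2\Phi(y)$ is comparable to $\exp(-3\varrho)$.

The $\zeta$-component of $u(x)$ is positive and tends to zero as $\varrho\to\infty$. So the Landweber step lowers $\zeta$ slightly, the half-space step restores $\zeta=4$, and the other hard steps are idle.

The first and second derivatives of $\varrho$, $\vartheta$ and $G$ are $O(\varrho^4)$, while the steps are exponentially small in $\varrho$. Along a string, $\varrho$ and $\nabla G$ therefore change by $o(1)$ as $\varrho\to\infty$. Consequently there is $\varrho_*$ such that, whenever $\varrho_k\ge\varrho_*$, a whole iteration preserves $\zeta=4$ and has the form
$$y^{k+1}=y^k+\varepsilon_k\bigl(\nabla G(y^k)+\xi_k\bigr),\qquad\|\xi_k\|\le\tfrac1{10}.\tag{13}$$
Here $\varepsilon_k\exp(3\varrho_k)$ lies between two positive constants, uniformly over all admissible choices.

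*Step 4: the iterates follow the spiral.* Lift $\vartheta$ continuously along the run and let $\chi:=\varrho-\vartheta$. The vectors $\nabla\varrho$ and $\nabla\vartheta$ are orthogonal, with norms $\varrho^2$ and $1/\|y\|$, and
$$\nabla G=(1-2\sin\chi)\nabla\varrho+2\sin\chi\,\nabla\vartheta .$$
Considering $\sin\chi\ge3/8$ and $\sin\chi<3/8$ separately shows that $\|\nabla G\|\ge1/2$. For large $\varrho_*$, Taylor's formula and (13) give
$$G(y^{k+1})-G(y^k)\ge\frac{\varepsilon_k}{10},\qquad\chi_{k+1}-\chi_k=\varepsilon_k\bigl(\varrho_k^4(1-2\sin\chi_k)+O(\varrho_k^2)\bigr).\tag{14}$$

Enlarge $\varrho_*$ so that the increment of $\chi$ is smaller than $\pi/12$ in absolute value, is positive when $\chi_k\in[0,\pi/12]$, and is negative when $\chi_k\in[5\pi/12,\pi/2]$. Then $\chi_k\in[0,\pi/2]$ implies $\chi_{k+1}\in[0,\pi/2]$.

Start with $\zeta=4$, $\varrho_0\ge\varrho_*+4$ and $\chi_0\in[0,\pi/2]$. Such points lie in $C$ and exist arbitrarily close to each point of $Z$. By induction, $G(y^k)$ increases, $\varrho_k\ge G(y^0)-2\ge\varrho_*$, and $\chi_k\in[0,\pi/2]$ for all $k$.

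If $G(y^k)$ were bounded, then $\varepsilon_k$ would be bounded away from zero, contradicting (14). Thus $\varrho_k\to\infty$, that is, $\|y^k\|\to1$. Moreover $\vartheta_k=\varrho_k-\chi_k\to\infty$, while $\vartheta_{k+1}-\vartheta_k\to0$. The set of cluster points is therefore exactly $Z$. ∎

## 8 Application to radiation therapy treatment planning

Let each structure be a box in $\mathbb R^d$ and let the kernels be smooth. The square structures and Gaussian kernels of Brooke et al. (2021) are of this kind. Take as voxels the cell centres of a uniform grid of width $h$, impose the hard dose constraints at these centres, and round $\alpha_\ell m_\ell$ down.

**The lower bounds.** A ball contained in the continuum hard set is contained in the hard set of every grid. The hypotheses of Lemma 2 hold with constants independent of $h$. So if the continuum hard set has an interior point, Theorem 1(i) and (ii) hold with common constants on all fine grids.

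**Regularity.** Suppose that a PVC is tight at $x^*$. Suppose also that its isodose surface $\{r_\ell(x^*,\cdot)=0\}$ meets the interior of the box, contains no critical point of the dose, and is transversal to the faces. Nearby level sets are then locally graphs that depend smoothly on $(x,t)$. Differentiation under the integral gives
$$\partial_t\bar F_\ell=-\frac1{|\bar S_\ell|}\int_{\{r_\ell=t\}}\frac{d\mathcal H^{d-1}}{\|\nabla_sr_\ell\|},\qquad\nabla_x\bar F_\ell=\frac1{|\bar S_\ell|}\int_{\{r_\ell=t\}}\frac{a_\ell\,d\mathcal H^{d-1}}{\|\nabla_sr_\ell\|},$$
where $\mathcal H^{d-1}$ is surface measure. So the block is active in the sense of (R1), and $g_\ell$ is a weighted mean of the kernel over the isodose surface.

**The discretization error.** Only $O(h^{1-d})$ cells meet such a level set, and $a_\ell$ varies by $O(h)$ on each cell. For a slack block, with $t<0$ as in (R1), we have $F_\ell(x,0)\le\bar F_\ell(x^*,t)<\alpha_\ell$ when $h$ and $\|x-x^*\|$ are small. If every block is of one of these two kinds, a fine grid is therefore a $\delta$-discretization with $\delta=O(h)$.

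Under (R2), take a fixed starting point near $x^*$ that satisfies the hard constraints and violates a continuum PVC. To reach a tolerance equal to a sufficiently large multiple of $h$, Theorem 2 gives $\Theta(1/h)$ iterations with standard steps and $O(\log(1/h))$ iterations with rescaled steps.

## 9 Conclusions

Near a regular solution, the convergence theorem for the dynamic string-averaging CQ-method extends to non-convex PVCs in the continuum. The corresponding iteration bounds hold uniformly on fine grids, down to the order of the discretization error. From starting points that satisfy the hard constraints and violate a PVC, standard steps give the exact order $1/\varepsilon$, so admissible strings and weights affect only the constant. Rescaling by the excess volume gives a logarithmic bound. Without the constraint qualification, even local convergence can fail in the continuum. We have not proved upper bounds for tolerances below the discretization error or for distant starting points.

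## List of abbreviations

**DVH** Dose-volume histogram

**PVC** Percentage violation constraint

**RTTP** Radiation therapy treatment planning
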